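\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uS}{\hat u^S}
\newcommand{\lead}[1]{\par\medskip\noindent\textbf{#1}}

\title{The Attainable Values of Coarse Persuasion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $V(k)$ be the value of a Bayesian persuader who has $k$ messages, with her
interim payoff normalized to have infimum zero. Aybas and Turkel show that one more
message adds at most $\frac{2}{k-1}V(k)$. I extend this bound to a complete
characterization. Fix $n$ states and any full-support prior, and leave the action
set unrestricted. A nonnegative, nondecreasing sequence is the sequence
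$V(1),\dots,V(n)$ of some game if and only if $V(m)/m\le V(k)/(k-1)$ whenever
$2\le k<m\le n$. I then show that the constant in the Aybas--Turkel bound can be
lowered when the sender's interim payoff depends only on a scalar posterior mean.
In that class the best constant is $\frac{2}{2k-3}$, and I find the best constant
for every pair of capacities. Finally, I characterize the value sequences of
common-interest games when the number of states is unrestricted.
\end{abstract}

\section{Introduction}

A certifier who uses two grades may consider moving to five. A bank with seven risk
classes may consider dropping three. Often the analyst of such a reform can solve
the design problem for a few sizes of the scale, and would like to infer the value
of the other sizes. Which inferences are valid?

Aybas and Turkel (2019), henceforth AT, study this question in the model of Kamenica
and Gentzkow (2011). Write $V(k)$ for the sender's value with at most $k$ messages,
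and normalize her interim payoff to have infimum zero. Their Theorem~1 states that,
for $k\ge2$,
\begin{equation}\label{eq:AT}
V(k+1)-V(k)\ \le\ \frac{2}{k+1}V(k+1)\ \le\ \frac{2}{k-1}V(k).
\end{equation}
For each $k$ they give a game that attains the bound. This leaves two questions.
What else must hold among the values of \emph{one} game at different capacities?
And does a stronger bound hold in the classes of games used most in applications?
This paper answers the first question completely, and the second for two such
classes.

\lead{Attainable value profiles.}
Fix $n$ states and a full-support prior. Theorem~\ref{thm:main} shows that a
nonnegative, nondecreasing sequence is the value sequence of a normalized game if
and only if
\[
\frac{V(m)}{m}\le\frac{V(k)}{k-1}\qquad\text{for all }2\le k<m\le n .
\]
The number of actions is not restricted. The inequalities with $m=k+1$ are
\eqref{eq:AT}, and none of the inequalities is implied by the rest. Their necessity
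is elementary. The substance of the theorem is sufficiency: one game on the given
$n$ states attains all $n$ prescribed values exactly. As a consequence, I obtain the
exact range of $V(k)$ given the values at any other capacities.

\lead{Posterior-mean games.}
Suppose that the state is a real number and that the sender's interim payoff depends
only on its posterior mean. Under the same normalization, and with no convexity
assumption, Theorem~\ref{thm:mean} replaces \eqref{eq:AT} by
\begin{equation}\label{eq:half}
V(k+1)-V(k)\ \le\ \frac{2}{2k-1}V(k+1)\ \le\ \frac{2}{2k-3}V(k).
\end{equation}
These constants are smaller than those in \eqref{eq:AT} for every $k\ge3$, and
asymptotically half as large. The theorem gives the best constant for every pair of
capacities. It does the same for the gain from persuasion, $V(k)-V(1)$, which
satisfies no bound of this kind in general games.

\lead{Common interests.}
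When the two players have the same payoff, the relevant restrictions involve three
capacities at a time. Theorem~\ref{thm:common} gives necessary and sufficient
conditions for this class, with the number of states left free.

\lead{Relationship to the literature.}
The closest paper is AT. Besides \eqref{eq:AT}, they derive the iterated bound
$V(k)\ge\frac{k(k-1)}{m(m-1)}V(m)$ and solve a class of belief-threshold games. My
construction uses the posteriors from their solution of those games, at all
capacities at once.

That the worst-case share is of order $k/m$ is not a new idea. Dughmi, Kempe and
Qiang (2016) give games in which $k$ messages yield only an $O(k/n)$ share of the
unconstrained value. They also use a ``garbage'' message whose payoff is written
off. That device proves the necessity half of Theorem~\ref{thm:main} in a few lines,
and I claim no novelty for that half. Gradwohl, Hahn, Hoefer and Smorodinsky (2022)
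strengthen AT's result to the tight share $k/N$ in symmetric games with $N$ actions,
and obtain bounds of the same order for independent actions. These are worst-case
comparisons of two capacities. I know of no earlier description of the values that
can occur jointly.

Posterior-mean persuasion is developed by Gentzkow and Kamenica (2016) and Dworczak
and Martini (2019), among others. Lyu, Suen and Zhang (2023) describe optimal
experiments in that model when there are finitely many messages. Tian (2022) obtains
diminishing returns to the number of cells in interval partition problems under a
submodularity condition, which I do not impose. Chen, Lin, Tang and Tucker-Foltz
(2025) and Bacchiocchi, Cesari and Colomboni (2026) find sharp constants for a
different comparison, between interval partitions and general experiments.

A common-interest game is a facility location problem in the sense of Cornu\'ejols,
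Fisher and Nemhauser (1977). The inequality in Theorem~\ref{thm:common} is a form of
the submodular averaging argument of Nemhauser, Wolsey and Fisher (1978). There,
too, my contribution is the converse.

\section{The Model}

\textbf{Primitives.}
The model is that of AT. A \emph{game} consists of a finite state space $\Omega$, a
full-support prior $\mu_0$, a compact action set $A$, and continuous payoffs
$u^S,u^R:A\times\Omega\to\R$ for a sender (she) and a receiver (he). I write
$[m]=\{1,\dots,m\}$.

\lead{Timing and payoffs.}
A sender with capacity $k$ commits to an experiment $\pi:\Omega\to\Delta([k])$. The
receiver sees the message, forms a posterior $\mu$, and takes the best response that
the sender likes most. Her expected payoff at $\mu$ is the \emph{interim payoff}
$\uS(\mu)$. It is bounded and upper semicontinuous, so an optimal experiment exists.
The game is \emph{normalized} if $\inf_\mu\uS(\mu)=0$. Adding a constant to $u^S$
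normalizes any game.

\lead{Value profiles.}
Let $V(k)$ be the sender's optimal payoff at capacity $k$, and let
$\Delta_k=V(k)-V(k-1)$. With $n$ states, $n$ messages attain the unconstrained value
(Kamenica and Gentzkow, 2011). I call $(V(1),\dots,V(n))$ the \emph{value profile}
of the game.

\lead{Likelihood vectors.}
Identify message $j$ with the vector $x^j=\pi(j\mid\cdot)\in\R^\Omega_+$. An
experiment is then a list of nonnegative vectors with $x^1+\dots+x^k=\one$, where
$\one$ is the vector of ones. Its payoff is $\sum_jf(x^j)$, where $f(0)=0$ and
\begin{equation}\label{eq:f}
f(x)=(\mu_0\cdot x)\,\uS\!\left(\frac{\mu_0\circ x}{\mu_0\cdot x}\right).
\end{equation}
Here $\circ$ is the coordinatewise product. The function $f$ is homogeneous of
degree one. Conversely, every such function arises through \eqref{eq:f} from
$\uS(\mu)=f(\mu/\mu_0)$, with coordinatewise division.

\section{Value of Communication Capacity}

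\begin{theorem}\label{thm:main}
Fix a state space with $n\ge2$ elements and a full-support prior. A vector
$(v_1,\dots,v_n)$ is the value profile of a normalized game with these states and
this prior if and only if
\begin{gather}
0\le v_1\le v_2\le\dots\le v_n, \label{eq:mono}\\
\frac{v_m}{m}\le\frac{v_k}{k-1}\qquad\text{for all }2\le k<m\le n. \label{eq:pair}
\end{gather}
The game can be chosen to have a continuous interim payoff and, in addition, either
one of the following properties.
\begin{enumerate}
\item[(a)] The sender's payoff is state independent, and the receiver has a unique
best response at every belief.
\item[(b)] There are finitely many actions, and at every belief all of the
receiver's best responses give the sender the same expected payoff.
\end{enumerate}
\end{theorem}

Conditions \eqref{eq:mono} and \eqref{eq:pair} therefore imply every relation among
the values, linear or not, that holds in all normalized games with $n$ states.
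Knowing the prior adds nothing. Neither does assuming continuous interim payoffs,
state-independent sender preferences, or the irrelevance of tie-breaking.

\lead{Construction.}
For necessity, keep the $k-1$ most valuable messages of an optimal $m$-message
experiment and merge the others. For sufficiency, the natural plan is to choose one
$m$-message experiment for each $m$ and reward it with $v_m$. The difficulty is that
the sender can combine messages from different experiments. All $n$ experiments must
fit on $n$ states in such a way that no combination is profitable.

The following nested family has this property. Let $\Omega=[n]$, let $e_\omega$ be
the unit vectors, and put
\begin{equation}\label{eq:c}
c_{m,i}=m\,e_i+\sum_{\omega>m}e_\omega\qquad(1\le i\le m\le n).
\end{equation}
The \emph{level-$m$ experiment} has the likelihood vectors $c_{m,i}/m$, $i\in[m]$.
It names the state when the state is at most $m$, and otherwise sends a uniformly
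random message. Say that $c_{m,i}$ \emph{targets} state $i$, and suppose that only
multiples of the vectors \eqref{eq:c} are rewarded.

Consider a sender with $k<n$ messages. If all her messages are rewarded, one of the
first $k+1$ states is not targeted. Accounting for the probability of that state
rules out every level above $k$. If some message is not rewarded, she targets at
most $k-1$ states. Accounting for the probability of those states, together with
\eqref{eq:pair}, limits her payoff to $v_k$. The proof in Appendix~\ref{app:main}
shows that both arguments survive when the rewards are made continuous.

\lead{Exact bounds from partial information.}
The theorem determines what the values at some capacities say about another.

\begin{corollary}\label{cor:range}
Fix $n$ states and a full-support prior. Let $K\subset[n]$, and suppose that some
normalized game has $V(j)=v_j$ for all $j\in K$. Let $k\in[n]\setminus K$. Across
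all such games, $V(k)$ takes exactly the real values $t$ with
\[
\max\Bigl\{\max_{j<k}v_j,\ \max_{m>k}\frac{k-1}{m}v_m\Bigr\}
\ \le\ t\ \le\
\min\Bigl\{\min_{m>k}v_m,\ \min_{2\le j<k}\frac{k}{j-1}v_j\Bigr\}.
\]
Here $j$ and $m$ range over $K$, an empty maximum is $0$, and an empty minimum is
$+\infty$. In particular, given $V(1),\dots,V(k)$ with $2\le k<n$, the exact range
of the value of an additional message is
\[
0\ \le\ \Delta_{k+1}\ \le\ (k+1)\min_{2\le j\le k}\frac{V(j)}{j-1}-V(k).
\]
\end{corollary}

Keeping only the term $j=k$ in the last minimum gives AT's bound. The other terms
say that a low value at any earlier capacity limits every later gain.

\lead{Illustration of the bounds.}
AT illustrate their results with the data $V(2)=1/8$ and $V(8)=1$. The table
compares their intervals with the exact ones.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|ccccc}
k&3&4&5&6&7\\\hline
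\text{AT}&[\frac18,\frac38]&[\frac3{14},\frac34]&[\frac5{14},1]&
[\frac{15}{28},1]&[\frac34,1]\\
\text{Exact}&[\frac28,\frac38]&[\frac38,\frac48]&[\frac48,\frac58]&
[\frac58,\frac68]&[\frac68,\frac78]
\end{array}
\]

\lead{Tightness.}
AT's theorem supplies $n-2$ of the $\binom{n-1}{2}$ inequalities in \eqref{eq:pair}.
The next result shows that all of the inequalities are needed. It also says how
often AT's bound can bind in a single game.

\begin{corollary}\label{cor:tight}
Fix $n\ge3$ states and a full-support prior.
\begin{enumerate}
\item[(a)] No inequality in \eqref{eq:pair} follows from the others and
\eqref{eq:mono}.
\item[(b)] Let $E\subseteq\{2,\dots,n-1\}$. There is a normalized game with $V(n)>0$
in which $\Delta_{k+1}=\frac2{k-1}V(k)$ holds exactly for $k\in E$ if and only if
$E$ contains no two consecutive integers.
\end{enumerate}
\end{corollary}

\section{Posterior-Mean Games}

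In a \emph{posterior-mean game}, the state is a real number and
$\uS(\mu)=u(\E_\mu[\omega])$ for a bounded, upper semicontinuous function $u$. In
this section the prior may be any distribution $F$ on a compact interval, with
finite or infinite support.

A distribution $H$ of posterior means is induced by some experiment if and only if
$\int\varphi\,dH\le\int\varphi\,dF$ for every continuous convex $\varphi$ (Strassen,
1965; see Gentzkow and Kamenica, 2016). Call such an $H$ \emph{feasible}. The mean
itself can serve as the message, so $V(k)$ is the maximum of $\int u\,dH$ over
feasible $H$ supported on at most $k$ points. This set is weakly compact, so the
maximum is attained.

\begin{theorem}\label{thm:mean}
Let $2\le k<m$. Every posterior-mean game has the following properties.
\begin{enumerate}
\item[(a)] $\displaystyle V(k)-V(1)\ \ge\ \frac{k-2}{m-2}\,\bigl(V(m)-V(1)\bigr)$.
\item[(b)] If $u\ge0$, then $V(k)\ge\rho(k,m)\,V(m)$, where
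\[
\rho(k,m)=
\begin{cases}
\dfrac1m&\text{if }k=2,\\[10pt]
\dfrac{2k-3}{2k-1}&\text{if }k\ge3\text{ and }m=k+1,\\[10pt]
\dfrac{k-1}{m-1}&\text{if }k\ge3\text{ and }m\ge k+2.
\end{cases}
\]
\end{enumerate}
For every pair $(k,m)$, neither constant can be increased. This remains true among
normalized games with $m$ states, finitely many actions and a state-independent
sender payoff.
\end{theorem}

\lead{Value of an additional message.}
Part (b) with $m=k+1$ is \eqref{eq:half}. With $m=k+2$ and $k\ge3$ it reads
\[
V(k+2)-V(k)\le\frac{2}{k-1}V(k).
\]
Thus the amount that \eqref{eq:AT} allows for one additional message covers two. For
$k=2$ there is no improvement on the general bound.

Part (a) needs no normalization. For $k\ge3$ it gives
\[
\Delta_{k+1}\le\frac{V(k)-V(1)}{k-2}.
\]
Unlike \eqref{eq:AT}, this bound does not weaken when the game has a very bad
outcome that the sender never induces. No such bound holds in general games. By
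Theorem~\ref{thm:main}, there is a game with $V(1)=\dots=V(k)=1$ and
$V(k+1)=\frac{k+1}{k-1}$.

\lead{Why one dimension helps.}
The proof of \eqref{eq:AT} merges two messages into a new one, whose payoff may be
zero. On a line, two messages can instead be pooled into a third that is already in
use. Optimality against such changes has the following consequence.

\begin{lemma}\label{lem:convex}
In a posterior-mean game, let $m\ge3$ and $\Delta_m>0$. Every optimal distribution
at capacity $m$ has exactly $m$ atoms $y_1<\dots<y_m$. The function $g$ that
interpolates $u$ linearly between consecutive atoms is convex, and $g\ge u$ on
$[y_1,y_m]$.
\end{lemma}

The function $g$ resembles the price function of Dworczak and Martini (2019),
although it does not come from duality. Each of its $m-2$ kinks accounts for at
least $\Delta_m$ of the gain from persuasion, which yields part (a). For part (b),
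all but three atoms lie at least two steps from a minimum of $g$. Each of these
contributes at least $\Delta_m$ to the value, and the other three together
contribute at least $\frac32\Delta_m$. This gives \eqref{eq:half}. Iterating
\eqref{eq:half} does not give the best constant for $m\ge k+2$, so the proof also
removes two atoms at a time.

The improvement does not extend to two moments. Take $m$ equally likely real states,
and let the interim payoff be $1$ when the posterior variance is zero and $0$
otherwise. Then $V(m)=1$ and $V(k)=(k-1)/m$ for $k<m$, which is the general worst
case.

\section{Common-Interest Games}

A game has \emph{common interests} if $u^S=u^R$. The interim payoff of such a game
is convex. The next result describes the values that are possible when more
information never hurts the sender. No normalization is imposed, and $n$ now counts
the prescribed values and not the states.

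\begin{theorem}\label{thm:common}
For real numbers $v_1\le\dots\le v_n$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some common-interest game with finitely many states and actions has
$V(k)=v_k$ for all $k\in[n]$.
\item[(ii)] Some game with a convex interim payoff has $V(k)=v_k$ for all $k\in[n]$.
\item[(iii)] For all $1\le j<k<m\le n$,
\[
\frac{v_m-v_j}{m}\le\frac{v_k-v_j}{k-j}.
\]
\end{enumerate}
\end{theorem}

For $j=1$, condition (iii) is \eqref{eq:pair} applied to the gain $V(k)-V(1)$. For
larger $j$ it reflects a further option. The sender keeps $k-j$ messages of her best
$m$-message experiment, and otherwise falls back on her best $j$-message experiment.

The construction uses $n!$ states. In contrast with Theorem~\ref{thm:main}, $n$
states do not always suffice. The vector $(0,2,3,6)$ satisfies (iii), but it is not
the profile of any four-state game with a convex interim payoff
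(Appendix~\ref{app:common}).

\section{Conclusion}

The value profiles of normalized games with $n$ states form the polyhedral cone
\eqref{eq:mono}--\eqref{eq:pair}, whatever the full-support prior. Any stronger
bound on the value of communication capacity must therefore use information about
payoffs or actions. Dependence on a scalar posterior mean is one such piece of
information, and for large $k$ it roughly halves the largest possible value of an
additional message. Common interests are another.

Three characterizations are left open. Theorem~\ref{thm:main} does not fix the
number of actions. Theorem~\ref{thm:mean} gives the best constant for each pair of
capacities, but not the whole set of posterior-mean profiles.
Theorem~\ref{thm:common} does not fix the number of states.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
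\item Aybas, Y.~C., and E.~Turkel (2019). Persuasion with coarse communication.
arXiv:1910.13547. Results are cited from the revised version.
\item Bacchiocchi, F., T.~Cesari, and R.~Colomboni (2026). No extra signals needed:
The uniform price of explainable information design. arXiv:2607.20364.
\item Chen, Y., T.~Lin, W.~Tang, and J.~Tucker-Foltz (2025). Explainable information
design. arXiv:2508.14196.
\item Cornu\'ejols, G., M.~L. Fisher, and G.~L. Nemhauser (1977). Location of bank
accounts to optimize float. \emph{Management Science} 23.
\item Dughmi, S., D.~Kempe, and R.~Qiang (2016). Persuasion with limited
communication. arXiv:1606.07843.
\item Dworczak, P., and G.~Martini (2019). The simple economics of optimal
persuasion. \emph{Journal of Political Economy} 127.
\item Gentzkow, M., and E.~Kamenica (2016). A Rothschild--Stiglitz approach to
Bayesian persuasion. \emph{American Economic Review} 106.
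\item Gradwohl, R., N.~Hahn, M.~Hoefer, and R.~Smorodinsky (2022). Algorithms for
persuasion with limited communication. \emph{Mathematics of Operations Research} 47.
arXiv:2007.12489.
\item Kamenica, E., and M.~Gentzkow (2011). Bayesian persuasion. \emph{American
Economic Review} 101.
\item Lyu, Q., W.~Suen, and Y.~Zhang (2023). Coarse information design.
arXiv:2305.18020.
\item Nemhauser, G.~L., L.~A. Wolsey, and M.~L. Fisher (1978). An analysis of
approximations for maximizing submodular set functions I. \emph{Mathematical
Programming} 14.
\item Strassen, V. (1965). The existence of probability measures with given
marginals. \emph{Annals of Mathematical Statistics} 36.
\item Tian, J. (2022). Optimal interval division. \emph{Economic Journal} 132.
\end{list}}

\appendix
\section{Proofs}

\subsection{Value of Communication Capacity}\label{app:main}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
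\textbf{Necessity.} Condition \eqref{eq:mono} is immediate. Take an optimal
experiment with $m$ messages, some possibly unused. Each message contributes a
nonnegative amount, and the contributions sum to $V(m)$. Keep the $k-1$ messages
that contribute most, and merge the others into one. The merged message also
contributes a nonnegative amount, so
\begin{equation}\label{eq:keep}
V(k)\ge\frac{k-1}{m}V(m).
\end{equation}
This argument uses only $\uS\ge0$, and it applies to any state space.

\lead{Sufficiency, Step 1: the interim payoff.}
Let $v$ satisfy \eqref{eq:mono} and \eqref{eq:pair}, and let $\Omega=[n]$. Put
$\sigma(x)=\frac1n\sum_\omega x(\omega)$. The vectors \eqref{eq:c} satisfy
$\sigma(c_{m,i})=1$ and $\sum_{i=1}^mc_{m,i}=m\one$. For $x\in\R^n_+$ define
\[
f(x)=\max\Bigl\{0,\ \max_{1\le i\le m\le n}
\bigl(v_m\,\sigma(x)-2v_n\,\|x-\sigma(x)c_{m,i}\|_1\bigr)\Bigr\}.
\]
This function is nonnegative, continuous, piecewise linear and homogeneous of degree
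one. Set $\uS(\mu)=f(\mu/\mu_0)$.

To check the normalization, take $x=\frac{3n}4e_1+\frac n4e_2$, for which
$\sigma(x)=1$. If $m\ge2$, one of the first two coordinates of $c_{m,i}$ is zero, so
$\|x-c_{m,i}\|_1\ge\frac n4\ge\frac12$. Also
$\|x-c_{1,1}\|_1\ge\frac{3n}4-1\ge\frac12$. Hence $f(x)=0$, and $\min\uS=0$.

\lead{Step 2: the values.}
The level-$k$ experiment gives $V(k)\ge\sum_{i=1}^kf(c_{k,i}/k)\ge v_k$. For the
reverse inequality, take any $x^1,\dots,x^k\ge0$ with sum $\one$. Put
$s_j=\sigma(x^j)$, so that $\sum_{j=1}^ks_j=1$. Let $J=\{j:f(x^j)>0\}$. For each
$j\in J$ choose a pair $(m_j,i_j)$ that attains the maximum in $f(x^j)$, and write
$c^j=c_{m_j,i_j}$. With $D=\sum_{j\in J}\|x^j-s_jc^j\|_1$, the payoff of the
experiment is
\[
\sum_{j\in J}s_jv_{m_j}-2v_nD.
\]
It therefore suffices to prove
\begin{equation}\label{eq:goal}
\sum_{j\in J}s_jv_{m_j}\le v_k+v_nD.
\end{equation}
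This is clear if $k=n$ or $J=\emptyset$. Assume that $k<n$ and $J\ne\emptyset$.

\emph{Case 1: $|J|=k$.} Choose a state $\omega\in[k+1]$ that differs from
$i_1,\dots,i_k$. Then $c^j(\omega)=1$ if $m_j<\omega$, and $c^j(\omega)=0$
otherwise. Since $m_j<\omega$ implies $m_j\le k$,
\[
1=\sum_{j}x^j(\omega)\le D+\sum_js_jc^j(\omega)\le D+\sum_{j:\,m_j\le k}s_j .
\]
The indices with $m_j>k$ thus have total weight $\sum s_j\le D$, and they have
$v_{m_j}\le v_n$. The other indices have $v_{m_j}\le v_k$. This gives
\eqref{eq:goal}.

\emph{Case 2: $1\le|J|\le k-1$.} Choose a set $Y$ of exactly $k-1$ states that
contains $i_j$ for every $j\in J$. For $j\in J$,
\[
\sum_{\omega\in Y}c^j(\omega)=m_j+\bigl|Y\setminus[m_j]\bigr|\ge\max\{m_j,k-1\}.
\]
Multiplying by $s_j$ and summing,
\[
\sum_{j\in J}s_j\max\{m_j,k-1\}
\le D+\sum_{\omega\in Y}\sum_{j\in J}x^j(\omega)\le D+k-1 .
\]
Now $v_m\le\frac{v_k}{k-1}\max\{m,k-1\}$ for every $m\in[n]$. This follows from
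\eqref{eq:mono} if $m\le k$, and from \eqref{eq:pair} if $m>k$. Hence
$\sum_{j\in J}s_jv_{m_j}\le v_k+\frac{v_k}{k-1}D$, which gives \eqref{eq:goal}.

\lead{Step 3: the game.}
It remains to find games whose interim payoff is $\uS$. For (a), let
$A=\Delta(\Omega)$, $u^R(a,\omega)=-\|a-e_\omega\|_2^2$ and $u^S(a,\omega)=\uS(a)$.
The unique best response at $\mu$ is $a=\mu$.

For (b), note that $\uS$ is continuous and piecewise affine. So there are finitely
many nonconstant affine functions $h_t$ on $\Delta(\Omega)$ whose zero sets cut it
into closed, full-dimensional cells on each of which $\uS$ is affine. Each cell has
the form $C=\{\mu:\eta^C_th_t(\mu)\ge0\text{ for all }t\}$, with signs
$\eta_t^C\in\{-1,1\}$. Introduce one action for each cell. Let the receiver's
expected payoff from action $C$ be $\sum_t\eta^C_th_t(\mu)$, and let the sender's be
the affine function that agrees with $\uS$ on $C$. Evaluating these affine functions
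at the vertices of the simplex defines $u^R$ and $u^S$. The receiver's payoff from
$C$ is at most $\sum_t|h_t(\mu)|$, with equality exactly when $\mu\in C$. His best
responses are therefore the cells that contain $\mu$, and each of them gives the
sender $\uS(\mu)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:range}}]
The bounds are necessary by Theorem~\ref{thm:main}. Conversely, let $t$ satisfy
them. Put $v_k=t$ and $K'=K\cup\{k\}$. Then $(v_j)_{j\in K'}$ is nonnegative and
nondecreasing, and it satisfies \eqref{eq:pair} for all pairs in $K'$.

For $m\in[n]$ define $b^m\in\R^n$ by $b^m_\ell=(\ell-1)/m$ if $\ell<m$, and
$b^m_\ell=1$ if $\ell\ge m$. This vector satisfies \eqref{eq:mono}. To check
\eqref{eq:pair}, let $2\le\ell<r$. If $\ell\ge m$, then $b^m_r=b^m_\ell$. If
$\ell<m$, then $b^m_r/r\le1/m=b^m_\ell/(\ell-1)$.

Conditions \eqref{eq:mono} and \eqref{eq:pair} are preserved by nonnegative scaling
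and by coordinatewise maxima. So $\tilde v_\ell=\max_{m\in K'}v_mb^m_\ell$ satisfies
them. The inequalities within $K'$ give $\tilde v_\ell=v_\ell$ for $\ell\in K'$. Now
apply Theorem~\ref{thm:main} to $\tilde v$. The last claim of the corollary is the
case $K=[k]$, applied to capacity $k+1$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:tight}}]
(a) Fix $2\le k<m\le n$. Let $v_j=k-1$ for $j\le k$, and $v_j=\min\{j,m\}$ for
$j>k$. Consider a pair $2\le j<\ell$. If $v_j=v_\ell$, its inequality is strict.
Otherwise $\ell>k$ and $j<m$, so $v_\ell/\ell\le1\le v_j/(j-1)$. Both of these are
equalities exactly when $j=k$ and $\ell\le m$. Now raise $v_m,\dots,v_n$ by a common
small amount. This violates the inequality for $(k,m)$ and preserves all other
conditions.

(b) If $V(n)>0$, then $V(k)>0$ for all $k\ge2$ by \eqref{eq:keep}. Equality at both
$k$ and $k+1$ would give
\[
V(k+2)=\frac{k+2}{k}\cdot\frac{k+1}{k-1}V(k)>\frac{k+2}{k-1}V(k),
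\]
contrary to \eqref{eq:keep}. Conversely, suppose that $E$ has no consecutive
elements. Let $v_k=k-1$ for $k\in E$, and $v_k=k$ otherwise. Then \eqref{eq:mono}
holds, and $v_m/m\le1\le v_k/(k-1)$ for all $2\le k<m$. The equality
$v_{k+1}/(k+1)=v_k/(k-1)$ holds exactly when $k\in E$ and $k+1\notin E$, that is,
when $k\in E$. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Posterior-Mean Games}

Two operations on a finitely supported feasible distribution are used below. Both
preserve feasibility, by Jensen's inequality. To \emph{merge} a set of atoms is to
replace them by one atom at their conditional mean. Next let $y,y'$ be atoms, and
let $z$ lie strictly between them. To \emph{pool $y$ and $y'$ into $z$} is to move
mass from $y$ and $y'$ to $z$, in the ratio $|y'-z|:|y-z|$, until at least one of
the two is exhausted. Pooling never raises the number of atoms, and it lowers that
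number if $z$ is already an atom.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:convex}}]
An optimal distribution has exactly $m$ atoms because $V(m)>V(m-1)$. Let $q_j$ be
the mass of $y_j$. If $y_j<z<y_{j+1}$, pooling $y_j$ and $y_{j+1}$ into $z$ changes
the payoff by a positive multiple of $u(z)-g(z)$. Optimality gives $u(z)\le g(z)$.

For $1<j<m$, let $\kappa_j$ be the right slope of $g$ at $y_j$ minus its left slope,
and let
\[
d_j=\min\bigl\{q_{j-1}(y_j-y_{j-1}),\ q_{j+1}(y_{j+1}-y_j)\bigr\}>0 .
\]
Pooling $y_{j-1}$ and $y_{j+1}$ into $y_j$ moves the masses $d_j/(y_j-y_{j-1})$ and
$d_j/(y_{j+1}-y_j)$. It lowers the payoff by exactly $\kappa_jd_j$ and leaves at
most $m-1$ atoms. Therefore
\begin{equation}\label{eq:kink}
\kappa_jd_j\ge\Delta_m>0\qquad(1<j<m).
\end{equation}
In particular, $g$ is convex.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:mean}}]
Whenever $\Delta_m>0$, fix an optimal distribution at capacity $m$ and keep the
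notation of the preceding proof.

\lead{Step 1: part (a).}
Let $m\ge3$ and $\Delta_m>0$. Let $X$ have the optimal distribution, and let
$\bar y=\E X$ be the prior mean. The function $g$ is an affine function plus
$\sum_{j=2}^{m-1}\kappa_j(y-y_j)_+$. Since $V(1)=u(\bar y)\le g(\bar y)$,
\[
V(m)-V(1)\ge\E g(X)-g(\bar y)
=\sum_{j=2}^{m-1}\kappa_j\bigl[\E(X-y_j)_+-(\bar y-y_j)_+\bigr].
\]
The bracket equals $\E(X-y_j)_+$ if $y_j\ge\bar y$, and $\E(y_j-X)_+$ otherwise. In
both cases it is at least $d_j$. By \eqref{eq:kink},
\[
V(m)-V(1)\ge(m-2)\Delta_m ,
\]
and this also holds when $\Delta_m=0$. Equivalently,
$(m-3)(V(m)-V(1))\le(m-2)(V(m-1)-V(1))$. So $(V(r)-V(1))/(r-2)$ is nonincreasing in
$r\ge3$. This proves (a) for $k\ge3$. For $k=2$, (a) says only that $V(2)\ge V(1)$.

\lead{Step 2: removing one atom.}
Assume $u\ge0$ in Steps 2--4. The case $k=2$ of (b) is \eqref{eq:keep}.

Call an atom $y$ of a distribution \emph{reducible} if there are atoms $z$ and $y'$
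such that $z$ lies strictly between $y$ and $y'$, and $u(z)\ge u(y')$. To
\emph{reduce} $y$ is to pool $y$ and $y'$ into $z$. This removes at least one atom.
The mass moved from $y'$ loses nothing, and $u(z)\ge0$. So the payoff falls by at
most $u(y)$ times the mass taken from $y$.

Let $m\ge3$ and $\Delta_m>0$, and put $w_j=q_ju(y_j)$. Let $i$ minimize $u(y_i)$. By
Lemma~\ref{lem:convex}, $u(y_j)$ is nonincreasing in $j$ for $j\le i$ and
nondecreasing for $j\ge i$. Choose a three-element set $I\subseteq[m]$ that contains
$\{i-1,i,i+1\}\cap[m]$, and call the other $m-3$ indices \emph{outer}.

If $\ell\ge i+2$, then $y_\ell$ is reducible, with $z=y_{\ell-1}$ and
$y'=y_{\ell-2}$. The case $\ell\le i-2$ is symmetric. Hence
\begin{equation}\label{eq:outer}
w_\ell\ge\Delta_m\qquad\text{for every outer }\ell .
\end{equation}
Merging two atoms $y_j$ and $y_{j'}$ loses at most $w_j+w_{j'}$, so
$w_j+w_{j'}\ge\Delta_m$. Summing over the three pairs in $I$ gives
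$\sum_{j\in I}w_j\ge\frac32\Delta_m$. Together with \eqref{eq:outer},
\[
V(m)\ge\bigl(m-\tfrac32\bigr)\Delta_m .
\]
This also holds when $\Delta_m=0$. With $m=k+1$ it rearranges to
$V(k)\ge\frac{2k-3}{2k-1}V(k+1)$.

\lead{Step 3: removing two atoms.}
Let $m\ge5$ and $\Delta_m>0$. I claim that any two distinct outer indices
$\ell,\ell'$ satisfy
\begin{equation}\label{eq:two}
V(m)-V(m-2)\le w_\ell+w_{\ell'} .
\end{equation}
After reflecting the line and exchanging the two names if necessary, we have
$\ell\ge i+2$, and either $\ell'>\ell$ or $\ell'\le i-2$. First reduce $y_\ell$ by
pooling it and $y_{\ell-2}$ into $y_{\ell-1}$. This does not change the mass of
$y_{\ell'}$. If both $y_{\ell-2}$ and $y_\ell$ vanish, \eqref{eq:two} follows.
Otherwise exactly one of them vanishes, and there are three cases.
\begin{enumerate}
\item Suppose $\ell'>\ell$. Two of $y_{\ell-2},y_{\ell-1},y_\ell$ remain. Their
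indices are at least $i$, so they make $y_{\ell'}$ reducible.
\item Suppose $\ell'\le i-2$ and $y_i$ remains. Then $y_{\ell'}$ is reducible, with
$z=y_{i-1}$ and $y'=y_i$.
\item Suppose $\ell'\le i-2$ and $y_i$ has vanished. Then $\ell=i+2$, and the atoms
$y_{\ell'}<y_{i-1}<y_{i+1}<y_\ell$ all remain. If $u(y_{i-1})\ge u(y_{i+1})$, then
$y_{\ell'}$ is reducible. Otherwise $y_\ell$ is reducible.
\end{enumerate}
In each case a second reduction, of $y_{\ell'}$ or of $y_\ell$, leaves at most $m-2$
atoms. If it reduces $y_{\ell'}$, the two losses are at most $w_\ell$ and
$w_{\ell'}$. If it reduces $y_\ell$ again, the total mass taken from $y_\ell$ is at
most $q_\ell$, so the total loss is at most $w_\ell$. This proves \eqref{eq:two}.

\lead{Step 4: the case $k\ge3$ and $m\ge k+2$.}
I first show that
\begin{equation}\label{eq:plus2}
V(k+2)\le\frac{k+1}{k-1}V(k).
\end{equation}
If $\Delta_{k+2}=0$, this is \eqref{eq:keep} for the capacities $k$ and $k+1$.
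Otherwise the optimal distribution at capacity $k+2$ has $k-1\ge2$ outer indices.
Let $W$ be the sum of $w_\ell$ over them. Merging the three atoms indexed by $I$
shows that $V(k)\ge W$. Applying \eqref{eq:two} to the two outer indices with the
smallest $w_\ell$ gives $V(k+2)-V(k)\le\frac2{k-1}W$. These two facts imply
\eqref{eq:plus2}.

Next let $r\ge k+3$ and $\Delta_r>0$. In the optimal distribution at capacity $r$,
keep $k-1$ outer atoms and merge the rest. By \eqref{eq:outer},
$V(k)\ge(k-1)\Delta_r$. This also holds when $\Delta_r=0$. Therefore
\[
V(m)=V(k+2)+\sum_{r=k+3}^m\Delta_r
\le\frac{(k+1)+(m-k-2)}{k-1}V(k)=\frac{m-1}{k-1}V(k).
\]
This completes the proof of (b).

\lead{Step 5: a family of games.}
Fix $m\ge3$ and a small $\varepsilon>0$. Let $\Omega=\{-1,0,1,\dots,m-2\}$, with
prior probabilities
\[
p_j=\varepsilon^j\quad(1\le j\le m-2),\qquad
p_{-1}=\sum_{j=1}^{m-2}j\varepsilon^j,\qquad
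p_0=1-\sum_{j\ne0}p_j .
\]
The prior mean is zero. Given weights $\beta_j\in[0,1]$ and a number $M\ge0$, let
$u(j)=\beta_j/p_j$ for $j\in\Omega$, and let $u=-M$ on the rest of $[-1,m-2]$.

This $u$ comes from a finite game. Take $A=\frac12\mathbb Z\cap[-1,m-2]$ and
$u^S(a,\omega)=u(a)$. Let $u^R(a,\omega)=-(a-\omega)^2-\frac14$ if $a$ is an
integer, and $u^R(a,\omega)=-(a-\omega)^2$ otherwise. At a noninteger mean, the
receiver chooses the nearest noninteger action. At an integer mean $j$, action $j$
ties with its noninteger neighbors, and the sender weakly prefers $j$.

Let $H$ be feasible, and now write $q_j=H(\{j\})$. All $O(\cdot)$ terms below are
uniform in $H$. The convex function $(-y)_+$ gives $q_{-1}\le p_{-1}$. For $j\ge1$,
the convex function $(y-j+1)_+$ gives $q_j\le p_j(1+O(\varepsilon))$. Also
$q_0\le1=p_0(1+O(\varepsilon))$. Hence an atom at $j\in\Omega$ contributes at most
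$\beta_j+O(\varepsilon)$ to the payoff, and the nonzero integers have total mass
$O(\varepsilon)$. Full disclosure gives $V(m)\ge\sum_j\beta_j$.

\lead{Step 6: sharpness of (a).}
Take $\beta_{-1}=\beta_0=0$, $\beta_j=1$ for $j\ge1$, and $M=m$. Then $V(1)=0$ and
$V(m)\ge m-2$. Let $H$ be feasible and supported on at most $k$ points. If $0$ is
not an atom, the nonintegers have mass $1-O(\varepsilon)$, and the payoff is
negative for small $\varepsilon$. If $0$ is an atom, there are at most $k-2$
positive atoms, because a positive atom must be balanced by a negative one. Thus
$V(k)\le k-2+O(\varepsilon)$. Let $\varepsilon\to0$. Adding $M$ to the sender's
payoff normalizes the game and changes neither side of (a).

\lead{Step 7: sharpness of (b).}
Take $M=0$, so that the game is normalized. Let $\beta_{-1}=\beta_0=\beta_1=\gamma$,
and $\beta_j=1$ for $j\ge2$. Then $V(m)\ge3\gamma+m-3$. Let $T$ be the sum of the
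$k-1$ largest weights, and let $H$ be feasible and supported on at most $k$ points.

If $H$ has at most $k-1$ integer atoms, its payoff is at most $T+O(\varepsilon)$.
Otherwise it has exactly $k$ atoms, all integers. Then $0$ is an atom, since the
other integers have mass $O(\varepsilon)$. Also $-1$ is an atom, since $k\ge2$ and
the mean is zero. If $1$ is not an atom, then
$q_{-1}=\sum_{j\ge2}jq_j=O(\varepsilon^2)$. As $p_{-1}\ge\varepsilon$, the atom at
$-1$ contributes $O(\varepsilon)$, and the payoff is again at most
$T+O(\varepsilon)$. If $1$ is an atom, then $k\ge3$, and the payoff is at most
$3\gamma+k-3+O(\varepsilon)$.

The following choices of $\gamma$ now give the stated constants.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c|c}
\text{case}&\gamma&V(k)\text{ is at most}&V(m)\text{ is at least}\\\hline
k=2&1&1+O(\varepsilon)&m\\
k\ge3,\ m=k+1&\frac12&k-\frac32+O(\varepsilon)&k-\frac12\\
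k\ge3,\ m\ge k+2&\frac23&k-1+O(\varepsilon)&m-1
\end{array}
\]
In each row, $V(k)/V(m)\le\rho(k,m)+O(\varepsilon)$. Let $\varepsilon\to0$.
\end{proof}

\subsection{Common-Interest Games}\label{app:common}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:common}}]
\textbf{(i) implies (ii).} With common interests, $\uS$ is a maximum of affine
functions.

\lead{(ii) implies (iii).}
If $\uS$ is convex, so is the function $f$ in \eqref{eq:f}. Let $x^1,\dots,x^j$ and
$z^1,\dots,z^m$ be optimal experiments at capacities $j$ and $m$. Put $r=k-j$. For a
set $R\subset[m]$ of size $r$, the vectors
\[
z^b\quad(b\in R),\qquad\qquad
x^a\circ\Bigl(\one-\sum_{b\in R}z^b\Bigr)\quad(a\in[j])
\]
form an experiment with $k$ messages. Choose $R$ uniformly at random. The
expectation of $\one-\sum_{b\in R}z^b$ is $(1-\frac rm)\one$. By Jensen's inequality
and homogeneity, the expected payoff is at least $\frac rmv_m+(1-\frac rm)v_j$. So
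$v_k$ is at least this number, which is (iii).

\lead{(iii) implies (i).}
Adding a constant to both payoffs shifts all values equally, so assume $v_1=0$. Let
$\Omega=[1]\times[2]\times\dots\times[n]$, with the uniform prior. For
$1\le i\le m\le n$ there is an action $(m,i)$, said to be of level $m$. It pays both
players $v_m$ if $\omega_m=i$, and $-n!\,v_n$ otherwise.

For a nonempty set $S$ of actions, let $U(S)=\E\max_{a\in S}u^S(a,\omega)$. An
experiment with $k$ messages induces at most $k$ actions. Conversely, reporting a
best action in $S$ yields at least $U(S)$. Hence $V(k)=\max_{1\le|S|\le k}U(S)$. The
$k$ actions of level $k$ give $V(k)\ge v_k$.

It remains to show that $U(S)\le v_{|S|}$ whenever $1\le|S|\le n$. Call $S$
\emph{safe} if it contains all the actions of some level. If $S$ is not safe, there
is a state in which every action in $S$ pays $-n!\,v_n$. That state has probability
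$1/n!$, so $U(S)\le0\le v_{|S|}$.

For safe sets, use induction on $k=|S|$. Let $m$ be the highest level that meets
$S$. If $m\le k$, then $U(S)\le v_m\le v_k$. This covers $k=1$. If $m>k$, let
$r\ge1$ be the number of level-$m$ actions in $S$, and let $S'$ consist of the other
$j=k-r$ actions. Since $r<m$, the set $S'$ is safe. The best payoff in $S'$
therefore always lies in $[0,v_m]$, and it is independent of $\omega_m$. Thus
\[
U(S)=\frac rmv_m+\Bigl(1-\frac rm\Bigr)U(S')
\le\frac rmv_m+\Bigl(1-\frac rm\Bigr)v_j\le v_k ,
\]
by the induction hypothesis and (iii).
\end{proof}

\lead{The four-state example.}
Consider a game with four states and a convex interim payoff. Then $f$ is convex and
subadditive. So full disclosure is optimal at capacity four, and a partition into
two nonempty cells is optimal at capacity two. If the cells are two pairs, splitting
the better pair gains at least $\frac12(V(4)-V(2))$. Otherwise one cell is a triple
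$B$, with indicator vector $\one_B$. Separating a uniformly random state from $B$
gives that cell the expected payoff
\[
\frac13\sum_{\omega\in B}\bigl(f(e_\omega)+f(\one_B-e_\omega)\bigr)
\ge\frac13\sum_{\omega\in B}f(e_\omega)+\frac23f(\one_B),
\]
which is a gain of at least $\frac13(V(4)-V(2))$. In both cases
$\Delta_3\ge\frac13(V(4)-V(2))$. The vector $(0,2,3,6)$ violates this inequality.

\end{document}
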